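\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Reverse Pinsker Inequalities\\ for Quantum Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest value of a quantum $f$-divergence given the trace distance and the two max-relative entropies. It is the concave envelope of the divergence on an explicit triangle of qubit pairs, whose three vertices give Binette's classical formula. As consequences, we disprove a conjectured quantum extension of that formula, find the $\alpha$-$z$ R\'enyi divergences for which it remains true, and characterize the Petz $f$-divergences that admit a bound linear in the trace distance.
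\end{abstract}

\section{Introduction}

A reverse Pinsker inequality bounds a divergence from above using the total variation distance and the range of the likelihood ratio. For probability measures, the optimal one is due to Binette \cite[Theorem 1]{Binette}, who extended a relative entropy bound of Sason and Verd\'u \cite{SV}. Among pairs at total variation distance $\delta$ whose likelihood ratio has essential infimum $m$ and essential supremum $M$,
\begin{equation}\label{eq:classical}
\sup D_f(P\|Q)=\delta\left(\frac{f(m)}{1-m}+\frac{f(M)}{M-1}\right).
\end{equation}
Here we solve the same extremal problem for density matrices that need not commute.

Earlier quantum results keep the right-hand side of \eqref{eq:classical}. Hirche and Tomamichel \cite[Proposition 5.2]{HT} proved this bound for the $f$-divergences obtained by integrating hockey-stick divergences, which include Umegaki's relative entropy. By \cite[Proposition 3.9]{BHT}, it then holds for the Petz--Hellinger divergences of order less than one. Lanier, B\'eguinot and Rioul \cite[Theorem 4]{LBR} stated it for every quantum $f$-divergence under the condition $|\rho-\sigma|\le\rho+\sigma$, and conjectured that the condition can be dropped. For lower bounds in terms of the trace distance, commuting binary pairs are always extremal \cite{WKS}.

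For upper bounds, commuting pairs turn out not to suffice. Our main theorem gives the exact supremum for every divergence that satisfies data processing and is linear on direct sums. This covers the Petz, maximal, measured and hockey-stick $f$-divergences and, after a monotone transformation, the sandwiched and $\alpha$-$z$ R\'enyi divergences. The supremum can be of a different order than \eqref{eq:classical}: for the sandwiched divergence of order $\alpha>2$ it scales as $\delta^{2/\alpha}$, and for maximal divergences it does not depend on $\delta$ at all. The key step writes any two positive matrices as sums of rank-one matrices without losing anything in the triangle inequality for their difference.

We state the general results in Section \ref{sec:results}, apply them to specific divergences in Section \ref{sec:examples}, and prove them in Section \ref{sec:proofs}.

\section{Main results}\label{sec:results}

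Fix $0\le m<1<M<\infty$ and put
\[
\kappa=(M-1)(1-m),\qquad \delta_*=\frac{\kappa}{M-m}.
\]
A pair $(\rho,\sigma)$ of positive semidefinite matrices of the same, arbitrary, finite size is \emph{admissible} if $m\sigma\le\rho\le M\sigma$. Let $f:[m,M]\to\mathbb R$ be convex with $f(1)=0$. By a \emph{quantum $f$-divergence} we mean a real function $D$ on admissible pairs such that
\begin{itemize}
\item[(D1)] $D(\Lambda(\rho)\|\Lambda(\sigma))\le D(\rho\|\sigma)$ for every completely positive trace-preserving map $\Lambda$;
\item[(D2)] $D(t\rho\oplus t'\rho'\,\|\,t\sigma\oplus t'\sigma')=tD(\rho\|\sigma)+t'D(\rho'\|\sigma')$ for $t,t'\ge0$;
\item[(D3)] $D(t\|1)=f(t)$ for scalars $t\in[m,M]$.
\end{itemize}
Such a function is invariant under isometries, positively homogeneous and subadditive. On commuting states it is the classical $f$-divergence.

Let $\mathcal Q(\delta,m,M)$ be the set of admissible pairs of density matrices for which $\frac12\|\rho-\sigma\|_1=\delta$ and the constants in $m\sigma\le\rho\le M\sigma$ are the best possible. Thus $\log M$ and $-\log m$ are the two max-relative entropies. The quantity to be determined is
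\[
S(\delta)=\sup_{(\rho,\sigma)\in\mathcal Q(\delta,m,M)}D(\rho\|\sigma).
\]

To each point of the triangle
\[
T=\Big\{(x,y):\ x,y\ge0,\ \ \frac{x}{M-1}+\frac{y}{1-m}\le1\Big\}
\]
we attach the admissible pair
\begin{equation}\label{eq:qubit}
\sigma_{x,y}=\begin{pmatrix}q&c\\c&1-q\end{pmatrix},\qquad
\rho_{x,y}=\sigma_{x,y}^{1/2}\begin{pmatrix}M&0\\0&m\end{pmatrix}\sigma_{x,y}^{1/2},
\end{equation}
where
\[
q=\frac{1-m+x-y}{M-m},\qquad c=\sqrt{q(1-q)-xy/\kappa}.
\]
On $T$ we have $q\ge x/(M-1)$ and $1-q\ge y/(1-m)$, so $c$ is real. The matrix $\rho_{x,y}-\sigma_{x,y}$ has trace $x-y$ and determinant $-xy$, so its eigenvalues are $x$ and $-y$. Define
\[
\varphi(x,y)=D(\rho_{x,y}\|\sigma_{x,y}),
\]
and let $\widehat\varphi$ be the least concave majorant of $\varphi$ on $T$.

\begin{theorem}\label{thm:main}
The set $\mathcal Q(\delta,m,M)$ is nonempty exactly when $0<\delta\le\delta_*$. For such $\delta$ and every quantum $f$-divergence,
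\begin{equation}\label{eq:main}
S(\delta)=\widehat\varphi(\delta,\delta)=\sup\sum_{i=1}^3t_i\,\varphi(x_i,y_i),
\end{equation}
where the supremum is over all ways of writing $(\delta,\delta)=\sum_{i=1}^3t_i(x_i,y_i)$ as a convex combination of points of $T$. The value of $S(\delta)$ is unchanged if the dimension is restricted to at most six.
\end{theorem}

The affine function that agrees with $\varphi$ at the three vertices of $T$ is
\[
\ell(x,y)=x\,\frac{f(M)}{M-1}+y\,\frac{f(m)}{1-m},
\]
and $\ell(\delta,\delta)$ is the right-hand side of \eqref{eq:classical}. The validity of the classical formula in all dimensions therefore comes down to an inequality in two real variables.

\begin{corollary}\label{cor:dichotomy}
If $\varphi\le\ell$ on $T$, then $S(\delta)=\ell(\delta,\delta)$ for all $0<\delta\le\delta_*$, and every admissible pair satisfies
\begin{equation}\label{eq:linear}
D(\rho\|\sigma)\le\ell\big(\Tr(\rho-\sigma)_+,\Tr(\rho-\sigma)_-\big).
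\end{equation}
Otherwise $S(\delta)>\ell(\delta,\delta)$ for all $0<\delta<\delta_*$.
\end{corollary}

\begin{remark}
To recover \eqref{eq:classical}, let $D$ be the measured $f$-divergence, that is, the supremum of the classical divergence over measurements. Measuring \eqref{eq:qubit} gives two vectors whose difference has positive and negative parts of masses $x-r$ and $y-r$ for some $r\ge0$. Bounding $f$ by its chords on $[m,1]$ and $[1,M]$, as in \cite{Binette}, bounds their divergence by $\ell(x-r,y-r)\le\ell(x,y)$. Hence $\varphi\le\ell$, which gives \eqref{eq:classical} on finite alphabets. General spaces follow by approximation with finite partitions.
\end{remark}

In the next two corollaries $f$ is operator convex on $(0,\infty)$, and $f(0)=f(0+)$ is assumed finite if $m=0$. The \emph{maximal} and \emph{Petz} $f$-divergences are, respectively,
\[
\Tr\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})\qquad\text{and}\qquad
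\sum_{i,j}s_jf(r_i/s_j)\,|\langle a_i,b_j\rangle|^2.
\]
Both are computed on the support of $\sigma$, and $\rho=\sum r_ia_ia_i^*$ and $\sigma=\sum s_jb_jb_j^*$ are spectral decompositions. They clearly satisfy (D2) and (D3). For (D1), see \cite{Petz,Matsumoto,HM}.

\begin{corollary}\label{cor:maximal}
Every quantum $f$-divergence satisfies
\[
S(\delta)\le\frac{(M-1)f(m)+(1-m)f(M)}{M-m}.
\]
For the maximal $f$-divergence, equality holds for every $0<\delta\le\delta_*$.
\end{corollary}

\begin{corollary}\label{cor:petz}
Let $D$ be the Petz $f$-divergence, and let $k(t)=\big(f(t)-f'(1)(t-1)\big)/(t-1)^2$, extended continuously at $t=1$. Put $h(0)=0$ and
\[
h(\eta)=\kappa\,k\Big(\frac{\kappa}{\eta^2}\Big)+\eta^2\,k\Big(\frac{mM\eta^2}{\kappa}\Big),\qquad 0<\eta\le\delta_*,
\]
and let $\widehat h$ be the least concave majorant of $h$ on $[0,\delta_*]$. Then
\[
S(\delta)=\widehat h(\delta)+O(\delta).
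\]
In particular, $S(\delta)=O(\delta)$ if and only if $f(t)=O(t^{3/2})$ as $t\to\infty$ and $f(t)=O(t^{-1/2})$ as $t\to0$.
\end{corollary}

Here and below, implied constants depend only on $D$, $m$ and $M$.

\section{Examples}\label{sec:examples}

\subsection{Relative entropy}

Let $f(t)=t\log t$. The Petz divergence is Umegaki's relative entropy, which falls under the first case of Corollary \ref{cor:dichotomy} by \cite{HT}. The maximal divergence is the Belavkin--Staszewski relative entropy, for which Corollary \ref{cor:maximal} gives
\[
S(\delta)=\frac{(M-1)m\log m+(1-m)M\log M}{M-m}.
\]
This exceeds \eqref{eq:classical} by the unbounded factor $\delta_*/\delta$, and disproves the conjecture of \cite[Section III-C]{LBR}.

\subsection{The $\chi^2$ divergence}

For $f(t)=t^2-1$, the Petz and maximal divergences of two states both equal $\Tr\rho^2\sigma^{-1}-1$. We obtain $S(\delta)=\kappa$ in place of the classical value $\delta(M-m)$. For instance,
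\[
\rho=\frac15\begin{pmatrix}4&1\\1&1\end{pmatrix},\qquad
\sigma=\frac15\begin{pmatrix}4&0\\0&1\end{pmatrix}
\]
have $m=1/2$, $M=3/2$ and $\delta=1/5$, and their divergence is $1/4>\delta(M-m)$. This pair satisfies $|\rho-\sigma|=I/5\le\rho+\sigma$, so the conditional statement in Theorem 4 of the preprint \cite{LBR} also needs to be amended. The bound supplied by Corollary 1 of that paper, in which $\delta$ is replaced by the larger maximal total variation distance, is not affected.

\subsection{Hellinger and R\'enyi divergences}

Following \cite{AD}, let
\[
Q_{\alpha,z}(\rho\|\sigma)=\Tr\Big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\Big)^z,\qquad
\mathcal H_{\alpha,z}(\rho\|\sigma)=\frac{Q_{\alpha,z}(\rho\|\sigma)-\Tr\sigma}{\alpha-1}.
\]
The choices $z=1$ and $z=\alpha$ give the Petz and sandwiched families. By \cite{Zhang}, data processing holds exactly when
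\begin{equation}\label{eq:range}
0<\alpha<1,\ \ z\ge\max\{\alpha,1-\alpha\},\qquad\text{or}\qquad
\alpha>1,\ \ \max\{\alpha/2,\alpha-1\}\le z\le\alpha.
\end{equation}
In this range $\mathcal H_{\alpha,z}$ is a quantum $f$-divergence for $f(t)=(t^\alpha-1)/(\alpha-1)$. The supremum of the R\'enyi divergence $\frac1{\alpha-1}\log Q_{\alpha,z}$ over $\mathcal Q(\delta,m,M)$ is then $\frac1{\alpha-1}\log(1+(\alpha-1)S(\delta))$.

\begin{theorem}\label{thm:renyi}
Let $D=\mathcal H_{\alpha,z}$ with $(\alpha,z)$ as in \eqref{eq:range}, and put $\theta=(\alpha-1)/z\le1$.
\begin{itemize}
\item[(a)] If $\theta\le1/2$, then $S(\delta)=O(\delta)$.
\item[(b)] If $1/2<\theta<1$, then for all sufficiently small $\delta$ the supremum is attained by the qubit pair $(\rho_{\delta,\delta},\sigma_{\delta,\delta})$, and
\[
S(\delta)=\varphi(\delta,\delta)\sim\frac{\kappa^\theta}{\theta}\,\delta^{2-2\theta}\qquad(\delta\to0).
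\]
\item[(c)] If $\theta=1$, then $S(\delta)\to((1+\kappa)^z-1)/z$ as $\delta\to0$.
\item[(d)] The classical formula $S(\delta)=\ell(\delta,\delta)$ holds for all $m$, $M$ and $\delta$ if and only if either $\alpha<1$ and $z\le1$, or $1<\alpha=z\le2$.
\end{itemize}
\end{theorem}

So the sandwiched divergence obeys \eqref{eq:classical} for $1/2\le\alpha\le2$, and its sharp order is $\delta^{2/\alpha}$ for $\alpha>2$. The Petz divergence of any order $\alpha\in(1,2]$ violates \eqref{eq:classical} for some $m$ and $M$. It still has a linear bound up to $\alpha=3/2$, and its sharp order is $\delta^{4-2\alpha}$ beyond that point. The sufficiency in (d) for $\alpha<1$ can also be deduced from \cite{HT,BHT}. When $\theta\le1/2$ and the classical formula fails, the optimal constant is determined by \eqref{eq:main}, but we do not have a closed form for it.

\section{Proofs}\label{sec:proofs}

Everything rests on the following decomposition. Its first step, the removal of a common part, is familiar from Matsumoto's work on reverse tests \cite{Matsumoto}. Its second step is a form of the hyperbolic CS decomposition (see \cite{Higham}), which we derive directly.

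\begin{lemma}\label{lem:rankone}
For positive semidefinite matrices $A$ and $B$ there are finitely many vectors $u_i,v_i$, possibly zero, such that
\[
A=\sum_iu_iu_i^*,\qquad B=\sum_iv_iv_i^*,\qquad \|A-B\|_1=\sum_i\|u_iu_i^*-v_iv_i^*\|_1.
\]
\end{lemma}

\begin{proof}
Work on the range of $\Sigma=A+B$. Put $\Delta=A-B$ and $Y=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, so that $|Y|\le I$. The matrix $C=\frac12\Sigma^{1/2}(I-|Y|)\Sigma^{1/2}$ is positive semidefinite, and
\[
A-C=\Sigma^{1/2}Y_+\Sigma^{1/2},\qquad B-C=\Sigma^{1/2}Y_-\Sigma^{1/2}
\]
have ranges that meet only in $0$. A spectral decomposition of $C$ provides pairs with $u_i=v_i$, which add nothing to the sum of trace norms. We may therefore assume that $A=UU^*$ and $B=VV^*$, where $W=[U\ V]$ has independent columns. The claim is clear if $A=0$ or $B=0$. Otherwise we restrict to the range of $W$, so that $W$ is invertible.

We have $\Delta=WJW^*$ with $J=I\oplus(-I)$. Consider the positive definite matrix
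\[
G=W^{-1}|\Delta|(W^*)^{-1}=\begin{pmatrix}G_1&Z\\Z^*&G_2\end{pmatrix}.
\]
The relations $\pm\Delta\le|\Delta|$ and $|\Delta|\Delta^{-1}|\Delta|=\Delta$ become $\pm J\le G$ and $GJG=J$. The diagonal blocks of the last identity give
\[
G_1=(I+ZZ^*)^{1/2},\qquad G_2=(I+Z^*Z)^{1/2}.
\]
Replacing $U,V$ by $UL_1,VL_2$ with unitary $L_1,L_2$ preserves $A$ and $B$ and replaces $Z$ by $L_1^*ZL_2$. By the singular value decomposition we may thus assume that $Z$ is a rectangular diagonal matrix. Then $G_1$ and $G_2$ are diagonal too.

Let $u_i$ and $v_i$ be the $i$th columns of $U$ and $V$, and let $W_i=[u_i\ v_i]$. If only one of these columns exists, let $W_i$ be that column and set the other vector to zero. With the indices grouped in this way, $G=\bigoplus G^{(i)}$ and $J=\bigoplus J^{(i)}$. Therefore
\[
\pm(u_iu_i^*-v_iv_i^*)=\pm W_iJ^{(i)}W_i^*\le W_iG^{(i)}W_i^*.
\]
Evaluating these inequalities in an eigenbasis of the left-hand side gives $\|u_iu_i^*-v_iv_i^*\|_1\le\Tr W_iG^{(i)}W_i^*$. These traces sum to $\Tr WGW^*=\|\Delta\|_1$. The opposite inequality is the triangle inequality.
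\end{proof}

\begin{lemma}\label{lem:blocks}
Let $(\rho,\sigma)$ be an admissible pair on $\mathbb C^n$, $n\ge2$, with $\Tr\sigma=1$. There are finitely many weights $t_i>0$ of sum one, points $(x_i,y_i)\in T$ and isometries $V_i:\mathbb C^2\to\mathbb C^n$ such that
\[
\rho=\sum_it_iV_i\rho_{x_i,y_i}V_i^*,\qquad \sigma=\sum_it_iV_i\sigma_{x_i,y_i}V_i^*,
\]
and
\begin{equation}\label{eq:barycenter}
\sum_it_i(x_i,y_i)=\big(\Tr(\rho-\sigma)_+,\Tr(\rho-\sigma)_-\big).
\end{equation}
\end{lemma}

\begin{proof}
The positive semidefinite matrices
\[
A=\frac{M-1}{M-m}(\rho-m\sigma),\qquad B=\frac{1-m}{M-m}(M\sigma-\rho)
\]
satisfy
\[
\rho-\sigma=A-B,\qquad \sigma=\frac A{M-1}+\frac B{1-m},\qquad \rho=\frac{MA}{M-1}+\frac{mB}{1-m}.
\]
Apply Lemma \ref{lem:rankone}, discard the pairs with $u_i=v_i=0$, and choose phases so that $u_i^*v_i\ge0$. Set
\[
t_i=\frac{\|u_i\|^2}{M-1}+\frac{\|v_i\|^2}{1-m},\qquad
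R_i=\frac1{\sqrt{t_i}}\Big[\frac{u_i}{\sqrt{M-1}}\ \ \frac{v_i}{\sqrt{1-m}}\Big].
\]
Then $\sum t_i=1$, $\sigma=\sum t_iR_iR_i^*$ and $\rho=\sum t_iR_i\diag(M,m)R_i^*$.

Fix $i$. The matrix $\Gamma=R_i^*R_i$ is a $2\times2$ density matrix with nonnegative entries, and $R_i=V_i\Gamma^{1/2}$ for some isometry $V_i$. Moreover
\[
u_iu_i^*-v_iv_i^*=t_iV_iXV_i^*,\qquad X=\Gamma^{1/2}\diag(M-1,m-1)\Gamma^{1/2}.
\]
Since $\det X=-\kappa\det\Gamma\le0$, the eigenvalues of $X$ can be written $x_i$ and $-y_i$ with $x_i,y_i\ge0$. The matrix $X$ is the difference of two positive semidefinite matrices with traces $(M-1)\Gamma_{11}$ and $(1-m)\Gamma_{22}$. Hence $x_i\le(M-1)\Gamma_{11}$ and $y_i\le(1-m)\Gamma_{22}$, so $(x_i,y_i)\in T$. The identities
\[
x_i-y_i=(M-m)\Gamma_{11}-(1-m),\qquad x_iy_i=\kappa\det\Gamma
\]
show that $\Gamma=\sigma_{x_i,y_i}$, which gives the decompositions of $\rho$ and $\sigma$.

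Finally, $\sum t_i(x_i-y_i)=\Tr(\rho-\sigma)$, while $\sum t_i(x_i+y_i)=\|\rho-\sigma\|_1$ by Lemma \ref{lem:rankone}. This proves \eqref{eq:barycenter}.
\end{proof}

We record two elementary properties of $\varphi$. If $a$ and $b$ are the columns of $\sigma_{x,y}^{1/2}$, then $\sigma_{x,y}=aa^*+bb^*$, $\rho_{x,y}=Maa^*+mbb^*$ and $\|a\|^2=q$. Applying (D1) to the trace map and using subadditivity, we get
\begin{equation}\label{eq:bounded}
f(1+x-y)\le\varphi(x,y)\le qf(M)+(1-q)f(m).
\end{equation}
In particular $\varphi$ is bounded. If $xy=0$, then $\sigma_{x,y}$ has rank one and $\rho_{x,y}=(1+x-y)\sigma_{x,y}$. By convexity of $f$,
\begin{equation}\label{eq:edges}
\varphi(x,y)=f(1+x-y)\le\ell(x,y)\qquad(xy=0),
\end{equation}
with equality at the vertices of $T$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The value of $\widehat\varphi$ at a point is the supremum of $\sum t_i\varphi(x_i,y_i)$ over the finite convex combinations representing that point. Lemma \ref{lem:blocks}, subadditivity and isometric invariance therefore give
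\begin{equation}\label{eq:general}
D(\rho\|\sigma)\le\widehat\varphi\big(\Tr(\rho-\sigma)_+,\Tr(\rho-\sigma)_-\big)
\end{equation}
for every admissible pair with $\Tr\sigma=1$ (scalars are first embedded in $\mathbb C^2$). For a pair in $\mathcal Q(\delta,m,M)$ the point \eqref{eq:barycenter} is $(\delta,\delta)$. It lies in $T$, so $\delta\le\delta_*$, and $\delta>0$ because $\rho\ne\sigma$. Thus $S(\delta)\le\widehat\varphi(\delta,\delta)$.

Conversely, let $0<\delta\le\delta_*$. The extremal pair of \cite{Binette},
\[
\sigma=\diag\Big(\frac\delta{M-1},\frac\delta{1-m},1-\frac\delta{\delta_*}\Big),\qquad \rho=\diag(M,m,1)\,\sigma,
\]
belongs to $\mathcal Q(\delta,m,M)$ and has divergence $\ell(\delta,\delta)$.

On a fixed finite subset of $T$, the probability weights with barycenter $(\delta,\delta)$ form a polytope defined by nonnegativity and three equations. A linear function is maximized at one of its vertices, where at most three weights are nonzero. This standard argument (compare \cite{GSS}) gives the second equality in \eqref{eq:main}.

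Take such a combination and omit its zero weights. The matrices
\[
\rho=\bigoplus_it_i\rho_{x_i,y_i},\qquad \sigma=\bigoplus_it_i\sigma_{x_i,y_i}
\]
are states of dimension at most six at trace distance $\delta$, and $D(\rho\|\sigma)=\sum t_i\varphi(x_i,y_i)$. If $x_iy_i>0$ for some $i$, then $\sigma_{x_i,y_i}$ is invertible, so \eqref{eq:qubit} shows that $m$ and $M$ are the best constants and $(\rho,\sigma)\in\mathcal Q(\delta,m,M)$. If $x_iy_i=0$ for all $i$, then by \eqref{eq:edges} the sum is at most $\ell(\delta,\delta)$, which is attained in dimension three. In both cases a member of $\mathcal Q(\delta,m,M)$ of dimension at most six has divergence at least $\sum t_i\varphi(x_i,y_i)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
Since $\varphi=\ell$ at the vertices, $\widehat\varphi\ge\ell$. If $\varphi\le\ell$, then $\widehat\varphi=\ell$, and \eqref{eq:linear} follows from \eqref{eq:general} by homogeneity. Suppose instead that $\varphi>\ell$ at some point. For $0<\delta<\delta_*$ the point $(\delta,\delta)$ is interior to $T$. It is therefore a convex combination of the vertices and the offending point, with positive weight on the latter. Hence $\widehat\varphi(\delta,\delta)>\ell(\delta,\delta)$.
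\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:maximal}]
The right-hand side of \eqref{eq:bounded} is affine in $(x,y)$, so it bounds $\widehat\varphi$. At $(\delta,\delta)$ we have $q=(1-m)/(M-m)$, which gives the stated value. For the maximal divergence, \eqref{eq:qubit} shows that the upper bound in \eqref{eq:bounded} is an equality whenever $xy>0$.
\end{proof}

The remaining proofs depend on the behaviour of \eqref{eq:qubit} near the origin. Write
\[
d=x-y,\qquad \eta=\sqrt{xy},\qquad \tau=x+y,
\]
so that $\tau^2=d^2+4\eta^2$.

\begin{lemma}\label{lem:local}
For $\eta>0$ and small $\tau$, let $r_1>r_2$ and $s_1>s_2$ be the eigenvalues of $\rho_{x,y}$ and $\sigma_{x,y}$, with unit eigenvectors $a_1,a_2$ and $b_1,b_2$. Put $\varepsilon=|\langle a_1,b_2\rangle|^2=|\langle a_2,b_1\rangle|^2$. Then $r_1$, $s_1$ and $\varepsilon/\eta^2$ extend to real analytic functions of $(d,\eta^2)$ near $(0,0)$, where they equal $1$. At $\eta=0$ we have $r_1=1+d$ and $s_1=1$. Moreover
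\begin{equation}\label{eq:small}
r_2=\frac{mM\eta^2}{\kappa r_1},\qquad s_2=\frac{\eta^2}{\kappa s_1}.
\end{equation}
\end{lemma}

\begin{proof}
The two matrices have traces $1+d$ and $1$ and determinants $mM\eta^2/\kappa$ and $\eta^2/\kappa$. This gives \eqref{eq:small} and
\[
2r_1=1+d+\sqrt{(1+d)^2-4mM\eta^2/\kappa},\qquad 2s_1=1+\sqrt{1-4\eta^2/\kappa}.
\]
For $2\times2$ matrices, $\det(\rho-\sigma)=\det\rho+\det\sigma-\Tr\rho\Tr\sigma+\Tr\rho\sigma$. Here this reads
\[
-\eta^2=(r_1-s_1)(r_2-s_2)-\varepsilon(r_1-r_2)(s_1-s_2).
\]
Consequently
\[
\frac{\varepsilon}{\eta^2}=\frac{1+(r_1-s_1)(mM/r_1-1/s_1)/\kappa}{(r_1-r_2)(s_1-s_2)},
\]
and the assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:petz}]
Subtracting a multiple of $t-1$ from $f$ changes neither $S$ nor the growth conditions, so assume $f'(1)=0$. The integral representation of operator convex functions \cite{LR} states that
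\[
k(t)=b+\int_{[0,\infty)}\frac{d\mu(\lambda)}{t+\lambda}
\]
for some $b\ge0$ and a positive measure $\mu$. So $k$ is nonnegative and nonincreasing, and $tk(t)$ is nondecreasing. It follows that $h$ is nondecreasing, and that multiplying the argument of $k$ by $1+O(\tau)$ multiplies its value by $1+O(\tau)$.

For $\eta>0$ and small $\tau$,
\[
\varphi(x,y)=(1-\varepsilon)\sum_{j=1}^2s_jf\Big(\frac{r_j}{s_j}\Big)
+\frac{\varepsilon(r_1-s_2)^2}{s_2}\,k\Big(\frac{r_1}{s_2}\Big)
+\frac{\varepsilon(r_2-s_1)^2}{s_1}\,k\Big(\frac{r_2}{s_1}\Big).
\]
By Lemma \ref{lem:local} we have $r_1/s_1=1+O(\tau)$, $r_2/s_2=mMs_1/r_1$ and $s_2=O(\eta^2)$, so the sum over $j$ is $O(\tau)$. The other two terms are the two terms of $h(\eta)$, each multiplied by $1+O(\tau)$. Since $h$ is bounded, $\varphi=h(\eta)+O(\tau)$. By \eqref{eq:edges} this also holds when $\eta=0$.

Extend $h$ and $\widehat h$ by the constant $h(\delta_*)$ to the right of $\delta_*$. Then $\widehat h$ is concave and nondecreasing. Since $\varphi$ is bounded, there is a constant $C$ such that
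\[
|\varphi(x,y)-h(\sqrt{xy})|\le C(x+y)\qquad\text{on all of }T.
\]
Thus $\widehat h(\sqrt{xy})+C(x+y)$ is a concave majorant of $\varphi$, and $\delta\mapsto\widehat\varphi(\delta,\delta)+2C\delta$ is a concave majorant of $h$ on $[0,\delta_*]$. By Theorem \ref{thm:main}, $|S(\delta)-\widehat h(\delta)|\le2C\delta$.

Finally, $\widehat h(\delta)=O(\delta)$ if and only if $h(\delta)=O(\delta)$. The first term of $h$ is $O(\delta)$ exactly when $k(t)=O(t^{-1/2})$ at infinity. For $m>0$, the second is $O(\delta)$ exactly when $k(t)=O(t^{-1/2})$ at zero. For $m=0$, both of these last two properties hold because $f(0)$ is finite. These conditions on $k$ are the stated conditions on $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
Put $\beta=\alpha/z$, so that $\beta-\theta=1/z$. For $\eta>0$ and small $\tau$, let $\lambda_1\ge\lambda_2$ be the eigenvalues of $\sigma_{x,y}^{-\theta/2}\rho_{x,y}^\beta\sigma_{x,y}^{-\theta/2}$. Then $(\alpha-1)\varphi=\lambda_1^z+\lambda_2^z-1$. With $n_j=r_j^\beta s_j^{-\theta}$, this matrix has determinant $n_1n_2$ and trace $n_1+n_2+E$, where $E=\varepsilon(r_1^\beta-r_2^\beta)(s_2^{-\theta}-s_1^{-\theta})$. Hence $\lambda_1$ and $\lambda_2$ are the roots of
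\begin{equation}\label{eq:roots}
(\lambda-n_1)(\lambda-n_2)=E\lambda.
\end{equation}
By \eqref{eq:small},
\begin{equation}\label{eq:nE}
\begin{split}
n_2&=\eta^{2/z}\Big(\frac{mM}{\kappa r_1}\Big)^\beta(\kappa s_1)^\theta,\\
E&=\eta^{2-2\theta}\,\frac{\varepsilon}{\eta^2}\Big(r_1^\beta-\eta^{2\beta}\Big(\frac{mM}{\kappa r_1}\Big)^\beta\Big)\big((\kappa s_1)^\theta-\eta^{2\theta}s_1^{-\theta}\big).
\end{split}
\end{equation}

If $\theta<1$, then $(n_1,n_2,E)\to(1,0,0)$ as $\tau\to0$. Near that point $\lambda_1$ is a simple root of \eqref{eq:roots}, so it is analytic in $(n_1,n_2,E)$. It equals $n_1$ when $E=0$, and $\partial\lambda_1/\partial E=1$ at $(1,0,0)$. Also, $n_1^z=r_1^\alpha s_1^{1-\alpha}$ is analytic in $(d,\eta^2)$ and equals $(1+d)^\alpha$ at $\eta=0$, while $\lambda_2^z=(n_1n_2/\lambda_1)^z$ is $\eta^2$ times an analytic function. Altogether
\begin{equation}\label{eq:expansion}
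\varphi=f(1+d)+EH_1+\eta^2H_2,
\end{equation}
where $H_1,H_2$ are analytic functions of $(d,\eta^2,n_2,E)$ near $0$, and $H_1(0)=z/(\alpha-1)=1/\theta$.

\emph{(a)} For $\theta\le1/2$, \eqref{eq:nE} gives $E=O(\eta)$. By \eqref{eq:expansion}, \eqref{eq:edges} and the boundedness of $\varphi$, we have $\varphi\le C\tau$ on $T$ for some $C$. Hence $S(\delta)\le2C\delta$.

\emph{(b)} Put $\gamma=2-2\theta\in(0,1)$ and $\xi=\eta^\gamma$. Here $\alpha>1$ and $z\le\alpha$, so each of the exponents $2$, $2\theta$, $2\beta$ and $2/z$ is at least $\gamma$. Using $\eta^2=\xi\eta^{2\theta}$, we can rewrite \eqref{eq:expansion} as
\[
\varphi=F(d,\xi):=f(1+d)+\xi\,\Psi(d,\xi,\xi^{p_1},\dots,\xi^{p_4}),
\]
where all $p_j\ge1$, the function $\Psi$ is analytic near $0$, and $\Psi(0)=g:=\kappa^\theta/\theta$. By \eqref{eq:edges} this remains valid at $\xi=0$. In particular $\varphi(\delta,\delta)\sim g\delta^\gamma$.

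On a small rectangle $|d|\le c_0$, $0<\xi\le c_0$, the first and second partial derivatives of $F$ are bounded. Indeed, the only possibly unbounded factors are the $\xi^{p_j-2}$, and they occur multiplied by $\xi$. Shrinking $c_0$, we also have $\partial_\xi F\ge g/2$ there. For small $\delta$ put $\xi_0=\delta^\gamma$, $a=\partial_\xi F(0,\xi_0)$ and $b=\partial_dF(0,\xi_0)$, and consider
\[
L(x,y)=\varphi(\delta,\delta)+bd+a\gamma\delta^{\gamma-1}(\tau/2-\delta).
\]
This function is affine in $(x,y)$ and agrees with $\varphi$ at $(\delta,\delta)$. By Theorem \ref{thm:main}, it suffices to show that $L\ge\varphi$ on $T$.

First let $\tau\le\tau_0$ and $\delta\le\tau_0$, where $\tau_0<1$ is small. Taylor's theorem gives a constant $C$, independent of $\delta$ and $\tau_0$, such that
\[
L-\varphi\ge a\big[\gamma\delta^{\gamma-1}(\tau/2-\eta)\big]+a\big[\gamma\delta^{\gamma-1}(\eta-\delta)-(\xi-\xi_0)\big]-C\big(d^2+(\xi-\xi_0)^2\big).
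\]
Since $d^2=(\tau-2\eta)(\tau+2\eta)\le4\tau_0(\tau/2-\eta)$, the first bracket is at least $\gamma d^2/(4\tau_0)$. The second bracket equals $\xi_0\psi(\xi/\xi_0)$, where $\psi(t)=\gamma(t^{1/\gamma}-1)-(t-1)$. The function $(t+1)\psi(t)/(t-1)^2$ extends to a positive continuous function on $[0,\infty)$ that tends to infinity, so it has a positive minimum $c_1$. The second bracket is therefore at least
\[
c_1\frac{(\xi-\xi_0)^2}{\xi+\xi_0}\ge\frac{c_1}{2\tau_0^\gamma}(\xi-\xi_0)^2.
\]
As $a\ge g/2$, we can fix $\tau_0$ so small that $L\ge\varphi$ whenever $\tau,\delta\le\tau_0$. On the part of $T$ where $\tau>\tau_0$, the function $L$ tends to $+\infty$ uniformly as $\delta\to0$, while $\varphi$ is bounded. Hence $L\ge\varphi$ on $T$ for all small $\delta$.

\emph{(c)} Let $K=((1+\kappa)^z-1)/z>0$. As $\tau\to0$ with $\eta>0$, \eqref{eq:nE} gives $(n_1,n_2,E)\to(1,0,\kappa)$. By \eqref{eq:roots}, $\lambda_1\to1+\kappa$ and $\lambda_2\to0$, so $\varphi\to K$. Along $\eta=0$ we have $\varphi\to0$. For each $\zeta>0$ there is thus a constant $C_\zeta$ with $\varphi\le K+\zeta+C_\zeta\tau$ on $T$. The claim follows from $\varphi(\delta,\delta)\le S(\delta)\le K+\zeta+2C_\zeta\delta$.

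\emph{(d), sufficiency.} For $\alpha<1$ and $z\le1$, the Araki--Lieb--Thirring inequality \cite{Araki} gives $Q_{\alpha,z}\ge Q_{\alpha,1}$, and so $\mathcal H_{\alpha,z}\le\mathcal H_{\alpha,1}$. It is therefore enough to treat the cases $1<\alpha=z\le2$ and $\alpha<1=z$.

Let $(\rho,\sigma)\in\mathcal Q(\delta,m,M)$ and work on the support of $\sigma$. For $0\le t<1$ put
\[
\rho_t=\sigma+t(\rho-\sigma),\qquad m_t=1-t(1-m),\qquad M_t=1+t(M-1),
\]
so that $0<m_t\sigma\le\rho_t\le M_t\sigma$. We claim that
\[
\frac{d}{dt}Q_{\alpha,z}(\rho_t\|\sigma)=\alpha\Tr(\rho-\sigma)X_t
\]
for a Hermitian matrix $X_t$ whose spectrum lies between $m_t^{\alpha-1}$ and $M_t^{\alpha-1}$.

If $1<\alpha=z\le2$, take $X_t=N(N\rho_tN)^{\alpha-1}N$ with $N=\sigma^{(1-\alpha)/(2\alpha)}$. The claim follows from $N(N\sigma N)^{\alpha-1}N=I$ and the operator monotonicity of the power $\alpha-1$.

If $\alpha<1=z$, let $\Lambda_t$ be the derivative of $X\mapsto X^\alpha$ at $\rho_t$. This map is self-adjoint for the trace inner product, is positive by operator monotonicity, and sends $\rho_t^{1-\alpha}$ to $\alpha I$. Take $X_t=\alpha^{-1}\Lambda_t(\sigma^{1-\alpha})$. The claim follows from $(\rho_t/M_t)^{1-\alpha}\le\sigma^{1-\alpha}\le(\rho_t/m_t)^{1-\alpha}$.

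The positive and negative parts of $\rho-\sigma$ both have trace $\delta$. Integrating the claim gives
\[
|Q_{\alpha,z}(\rho\|\sigma)-1|\le\alpha\delta\int_0^1|M_t^{\alpha-1}-m_t^{\alpha-1}|\,dt
=\delta\left|\frac{M^\alpha-1}{M-1}-\frac{1-m^\alpha}{1-m}\right|=|\alpha-1|\,\ell(\delta,\delta).
\]
Thus $S(\delta)\le\ell(\delta,\delta)$, and the opposite inequality always holds.

\emph{(d), necessity.} The case $\alpha=z>2$ is excluded by (b). Two cases remain: $\alpha>1$ with $z<\alpha$, and $\alpha<1$ with $z>1$. Suppose that the classical formula holds for $m=0$ and all $M$ and $\delta$. Then \eqref{eq:linear} holds by Corollary \ref{cor:dichotomy}. For an admissible pair with $\Tr\rho=1$ and $x=\Tr(\rho-\sigma)_+$, it rearranges to
\begin{equation}\label{eq:test}
\frac{Q_{\alpha,z}(\rho\|\sigma)-1}{\alpha-1}\le\frac{x\,(M^\alpha-M)}{(\alpha-1)(M-1)}.
\end{equation}
Let $0<p<1$ and $s'\ge1$. Take $\rho=ww^*$ with $w=(\sqrt{1-p},\sqrt p)$ and $\sigma=\diag(s,s')$, where $s$ is defined by $(1-p)/s+p/s'=M$. This pair is admissible because $w^*\sigma^{-1}w=M$, and
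\[
Q_{\alpha,z}(\rho\|\sigma)=\big((1-p)s^{-\theta}+p(s')^{-\theta}\big)^z.
\]

If $\alpha>1$ and $z<\alpha$, take $p=1/2$ and let $s'\to\infty$. Then $s\to1/(2M)$, $x\to(M-1)/(2M)$ and $Q_{\alpha,z}\to2^{\alpha-z-1}M^{\alpha-1}$. Inequality \eqref{eq:test} becomes $(2^{\alpha-z}-1)M^{\alpha-1}\le1$, which is false for large $M$.

If $\alpha<1$ and $z>1$, take $s'=1$ and let $M\to\infty$. Then $s\to0$, $x\to\sqrt{1-p}$ and $Q_{\alpha,z}\to p^z$. Inequality \eqref{eq:test} gives $1-p^z\le\sqrt{1-p}\le1-p/2$, which is false for small $p$.
\end{proof}

\end{document}
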